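\documentclass[pre,aps,a4paper,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Active-phase cooperation on the infinite collaboration ring obeys no algebraic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Joint decisions by neighbours can keep cooperation alive in the prisoner's dilemma. In the collaboration ring model of Das Bairagya, Newton and Chakraborty, this happens when the benefit exceeds twice the cost. Pair approximation then gives a square-root formula for the long-run fraction of cooperators in terms of the propensity $p$ to collaborate. We ask whether some refinement of that formula can be exact. For the infinite ring in this regime, we prove that the true fraction is analytic for $0\le p<1$, yet satisfies no algebraic differential equation on any interval. Its expansion in $\lambda=p/(1-p)$ is also not a rational expression in finitely many series generated by linear recurrences with integer polynomial coefficients, nonsingular at $\lambda=0$. This second class admits hypergeometric parameters that vary with $p$. Both statements hold for the probability of every finite block of consecutive actions. In particular, no moment closure with an algebraic output is exact on an interval of $p$, however large its clusters. The proof is arithmetic: it follows the powers of a large prime through the denominators of the exact perturbation series.
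\end{abstract}

\maketitle

\section{Introduction}

An individual who decides alone never gains by cooperating in a one-shot prisoner's dilemma. Two neighbours who decide together may both gain. Angus and Newton~\cite{AN} found numerically that such \emph{collaboration} supports cooperation on sparse networks.

Das Bairagya, Newton and Chakraborty~\cite{DNC} isolated the mechanism on a ring, with benefit $b$, cost $c$ and propensity to collaborate $p$. In the active phase, $b>2c$ and $0<p<1$, their pair approximation gives the fraction of cooperators as
\begin{equation}
x_{\rm pair}(p)=\frac{7p+2-\sqrt{4+12p-15p^2}}{2(4p+1)}.
\label{eq:pair}
\end{equation}
This agrees well with their simulations. They use an approximation because no exact solution is at hand.

There are reasons to hope for one. In physical terms, the model combines deposition of dimers with evaporation of monomers. Deposition alone is exactly solvable in one dimension~\cite{Flory,Evans}, and so is diffusive annihilation with a source of pairs~\cite{Racz}. One might expect a larger cluster, or a suitable special function, to turn Eq.~(\ref{eq:pair}) into an identity.

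The present paper sets a limit on such improvements. We prove that, on the infinite ring with $b>2c$, the true fraction $x(p)$ satisfies no algebraic differential equation. This excludes algebraic functions of every degree. It also excludes finite expressions in elementary functions and in Bessel, elliptic or hypergeometric functions with fixed parameters~\cite{Rubel}. Stochastic models are sometimes solved by hypergeometric series whose \emph{parameters} depend on the rates, and these need not satisfy such an equation. We therefore rule out a broad family of those solutions as well.

Non-solvability has been studied for other lattice models, through the test of Guttmann and Enting~\cite{GE} and Rechnitzer's theorem on anisotropic self-avoiding polygons~\cite{Rech}. Algebraic differential equations have been excluded for stationary Laplace transforms of certain reflected Brownian motions~\cite{BM}, and recently for Ising models~\cite{LT,LLQS}. Our way of detecting them through denominators goes back to Eisenstein and Hurwitz~\cite{Hurwitz}; see Ref.~\cite{KR} for a modern account. The work specific to this model is to control the denominators at arbitrarily high order. Their first possible occurrence cancels, and we find the surviving contribution in blocks of cooperators with a single hole.

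\section{Collaboration ring model}

We use the rule of Ref.~\cite{DNC}. Each of $N$ individuals on a ring either cooperates (C) or defects (D). A cooperator pays $c$ for each neighbour and gives each of them $b$. A randomly selected individual does one of two things.
\begin{enumerate}
\item With probability $p$, she pairs with a random neighbour. The two change actions if this can benefit one of them without harming the other.
\item With probability $1-p$, she plays her best response, which is D.
\end{enumerate}
Throughout, $b>2c$. The move DD$\to$CC then gives both partners $b-2c>0$, and every other change by a pair harms one of its members.

Selecting individuals by Poisson clocks leaves the stationary law unchanged. After rescaling time, the dynamics is
\begin{equation}
{\rm C}\to{\rm D}\ \text{ at rate }1\text{ per site},\qquad
{\rm DD}\to{\rm CC}\ \text{ at rate }\lambda=\frac{p}{1-p}\text{ per edge}.
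\label{eq:rates}
\end{equation}
The \emph{infinite ring} is this process on $\mathbb Z$. Let $\eta_i=1$ for a cooperator and $\eta_i=0$ for a defector, and put $\eta_A=\prod_{i\in A}\eta_i$ for finite $A$.

\begin{proposition}\label{prop:an}
For each $\lambda\ge0$, the infinite ring has a unique stationary law. Every stationary moment $\langle\eta_A\rangle$ is the limit of its finite-ring values as $N\to\infty$. It is analytic in $\lambda$ on $[0,\infty)$, including at $0$.
\end{proposition}

The proof is in Appendix~\ref{app:an}. By uniqueness, the law is invariant under translations and reflections. We write ${\rm P}(\alpha_1\dots\alpha_m)$ for the stationary probability that $m$ consecutive individuals play $\alpha_1,\dots,\alpha_m\in\{{\rm C},{\rm D}\}$. The order parameter is $x={\rm P}({\rm C})$.

\section{Analysis and results}

We first specify the second class of formulas to be excluded. A \emph{recurrence series} is a formal series $\sum_{n\ge0}T_n(\lambda)\lambda^n$, where the $T_n\in\mathbb Q(\lambda)$ are regular at $0$ and, for all large $n$,
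\begin{equation}
C_0(n,\lambda)T_n=\sum_{i=1}^{d}C_i(n,\lambda)T_{n-i},
\qquad C_i\in\mathbb Z[n,\lambda],\quad C_0(n,0)\ne0.
\label{eq:recser}
\end{equation}
Examples are $\lambda$ itself and ${}_1F_1(1;1+\lambda;\lambda)$. More generally, a hypergeometric series with parameters and argument in $\mathbb Q(\lambda)$ qualifies if, at $\lambda=0$, its argument vanishes, its parameters are finite, and no lower parameter is a nonpositive integer.

\begin{theorem}\label{thm:main}
On the infinite ring with $b>2c$, let ${\rm P}={\rm P}(\alpha_1\dots\alpha_m)$ for any block of length $m\ge1$.
\begin{enumerate}
\item[(i)] No nonzero complex polynomial $\Psi$ satisfies $\Psi(p,{\rm P},d{\rm P}/dp,\dots,d^n{\rm P}/dp^n)=0$ on a nonempty open subinterval of $(0,1)$, for any $n\ge0$.
\item[(ii)] The Taylor series of ${\rm P}$ at $\lambda=0$ is not a rational function, with complex coefficients, of finitely many recurrence series.
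\end{enumerate}
\end{theorem}

Both parts follow from one arithmetic statement. For a prime $q$, the \emph{pole order} of a rational number is the exponent of $q$ in its reduced denominator. The number is \emph{$q$-integral} if this exponent is zero.

\begin{theorem}\label{thm:arith}
Let $f=\sum f_n\lambda^n$ be the Taylor series in Theorem~\ref{thm:main}. Its coefficients are rational. Given an integer $J\ge0$, the following holds for all sufficiently large primes $q$.
\begin{enumerate}
\item[(a)] $f_n$ is $q$-integral for $n<2q-m$.
\item[(b)] If $U(\lambda)$ is a polynomial with $q$-integral coefficients and $q^{J+1}\nmid U(0)$, then some coefficient of $Uf$ of order at most $5q/2$ is not $q$-integral.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:arith} in this section and deduce Theorem~\ref{thm:main} in Sec.~\ref{sec:beyond}.

\subsection{Exact hierarchy for the cumulants}

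Stationarity under Eq.~(\ref{eq:rates}) gives
\begin{equation}
|A|\langle\eta_A\rangle=\lambda\sum_{e\cap A\ne\emptyset}
\big\langle(1-\eta_i)(1-\eta_{i+1})\eta_{A\setminus e}\big\rangle,
\qquad e=\{i,i+1\}.
\label{eq:mom}
\end{equation}
Take commuting variables with $z_i^2=0$, and write $z^A=\prod_{i\in A}z_i$. The cumulants $\kappa(A)$ are defined by
\[
\sum_A\langle\eta_A\rangle z^A=\exp F,\qquad F=\sum_{A\ne\emptyset}\kappa(A)z^A .
\]
For an edge $e$, write $F=F_0+z_iX+z_{i+1}Y+z_iz_{i+1}Z$, with $F_0,X,Y,Z$ free of $z_i$ and $z_{i+1}$. Then
\[
\exp F=\exp(F_0)\,[1+z_iX+z_{i+1}Y+z_iz_{i+1}(XY+Z)].
\]
Multiply Eq.~(\ref{eq:mom}) by $z^A$ and sum over $A$. On the right, the edge $e$ contributes
\[
\lambda(z_i+z_{i+1}+z_iz_{i+1})\exp(F_0)\,[(1-X)(1-Y)+Z].
\]
The map $z^A\mapsto|A|z^A$ is a derivation. Dividing by $\exp F$ therefore yields
\begin{equation}
|A|\kappa(A)=\lambda\sum_{e\cap A\neq\emptyset}[z^{A\setminus e}]
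\begin{cases}
(1-X)(1-Y)+Z,&|A\cap e|=1,\\
(1-X-Y)\{(1-X)(1-Y)+Z\},&e\subset A,
\end{cases}
\label{eq:hier}
\end{equation}
where $[z^B]$ extracts a coefficient.

Expand $\kappa(A)=\sum_{n\ge1}\kappa_n(A)\lambda^n$. Equation~(\ref{eq:hier}) expresses $|A|\kappa_n(A)$ as a finite integer combination of products $\prod_j\kappa_{n_j}(B_j)$ with $\sum_jn_j=n-1$. Hence all coefficients are rational. We call the nonzero products \emph{terms}. In a term, the sets $B_j\setminus e$ are disjoint and have union $A\setminus e$. Each $B_j$ contains exactly one endpoint of $e$, except for at most one $Z$ factor, which contains both.

Put $\spn A=\max A-\min A$. Every $B_j$ meets $e$, so $\spn A\le1+\sum_j\spn B_j$. By induction,
\begin{equation}
\kappa_n(A)=0\qquad\text{if }n<\spn A.
\label{eq:span}
\end{equation}
Give $\kappa_n(A)$ the \emph{weight} $w=n+|A|-1$ and the \emph{excess} $\epsilon=n-|A|+1$. A nonzero coefficient has $w\ge1$ and $\epsilon\ge0$. Counting sites shows that the factors of a term satisfy
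\begin{equation}
w-\sum_jw_j=\delta,\qquad \epsilon-\sum_j\epsilon_j=2-\delta,\qquad
\delta=|A\cap e|-\#\{Z\text{ factors}\}\in\{0,1,2\}.
\label{eq:book}
\end{equation}
In particular, no factor has larger weight or excess than $\kappa_n(A)$.

\subsection{Blocks and blocks with one hole}

Suppose $n=\spn A$. In each term, $e$ and the intervals spanned by the $B_j$ must then cover each edge between $\min A$ and $\max A$ exactly once, and no other edge. Thus $Z$ does not occur. The part of $A$ to the left of $e$, if nonempty, enters a single $X$ factor, and the part to the right enters a single $Y$ factor. When $e\subset A$, the coefficients of $1,X,Y,XY$ in Eq.~(\ref{eq:hier}) are $1,-2,-2,3$. When $|A\cap e|=1$, those of $X,Y,XY$ are $-1,-1,1$.

Let $I_n=\{1,\dots,n\}$. Let $A_{l,r}$ consist of $l$ consecutive sites, one omitted site, and $r$ further consecutive sites. Define
\[
K(t)=\sum_{n\ge2}\kappa_{n-1}(I_n)t^n,\qquad
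H(s,t)=\sum_{l,r\ge1}\kappa_{l+r}(A_{l,r})s^lt^r .
\]
Summing over the position of $e$, with $\theta=s\partial_s+t\partial_t$, gives
\begin{align}
\theta K&=t^2-4tK+3K^2,\label{eq:K}\\
\theta H&=[3K(s)-2s+3K(t)-2t]H+[K(s)-s]\frac{K(t)}t+\frac{K(s)}s[K(t)-t].
\label{eq:H}
\end{align}
The last two summands come from the edges touching the hole.

To solve these equations, put $\iota_n=1/(2^n\lfloor n/2\rfloor!\,\lceil n/2\rceil!)$. Let $E$ and $O$ be the even and odd parts of $\sum_{n\ge0}\iota_nt^n$. They are the modified Bessel functions of orders $0$ and $1$, and satisfy $\theta E=tO$ and $\theta O=tE-O$. Set
\begin{equation}
W=(1+2t)E+2tO,\qquad V=\tfrac13(2t^2E+2t^2O-tO).
\label{eq:WV}
\end{equation}
Differentiation gives $\theta W=2tW-3V$ and $\theta V=t^2W-2tV$. Hence $V/W$ solves Eq.~(\ref{eq:K}), and $K=V/W$ because the solution with zero constant term is unique. Equation~(\ref{eq:H}) becomes
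\begin{equation}
\theta[W(s)W(t)H]=S,\qquad
S=[V(s)-sW(s)]\frac{V(t)}t+\frac{V(s)}s[V(t)-tW(t)].
\label{eq:S}
\end{equation}

\begin{lemma}\label{lem:seed}
Let $q\ge5$ be prime. Then $\kappa_{q-1}(I_q)$ is $q$-integral. Moreover, there is $u_q\not\equiv0\pmod q$ such that, for $1\le l<q/2$,
\begin{equation}
q\,\kappa_q(A_{l,q-l})\equiv u_qv_l\pmod q,\qquad
v_l=\frac{\sigma l(4l+\sigma)}{l-\sigma}\,\frac1{16^a}\binom{2a}{a}^2,
\label{eq:v}
\end{equation}
where $\sigma=(-1)^l$ and $a=\lfloor l/2\rfloor$.
\end{lemma}

The first assertion holds because $V$ and $W$ are $q$-integral through degree $q$ and $W(0)=1$. It says that the first division by $|A|=q$ in Eq.~(\ref{eq:hier}) cancels. The second assertion is a coefficient extraction from Eq.~(\ref{eq:S}), carried out in Appendix~\ref{app:hole}. Note that $v_l$ does not depend on $q$.

\subsection{Growth of the denominators}

\begin{lemma}\label{lem:pole}
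Let $q\ge5$ be prime. If $\kappa_n(A)$ has weight $w\le3q$, its pole order is at most $\max(0,\mu)$, where
\[
\mu=\min(\epsilon,\;w-2q+2)=n+1-q-\big||A|-q\big|.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, and may assume $\kappa_n(A)\ne0$. Then $\epsilon\ge0$ gives $|A|\le w/2+1<2q$. By Eq.~(\ref{eq:book}), each factor of a term has $w_j\le3q$ and $\mu_j\le\mu$. A factor with a pole has weight at least $2q-1$. Since $4q-2>3q$, a term has at most one such factor. This proves the claim when $|A|\ne q$.

Let $|A|=q$, so that $\mu=n+1-q$. If $\mu=0$, then $A$ is an interval by Eq.~(\ref{eq:span}), and Lemma~\ref{lem:seed} applies. If $\mu\ge1$, every factor has $\mu_j\le n_j+1-q\le\mu-1$, and division by $q$ adds at most one to the pole order.
\end{proof}

For $|A|=q$ and $0\le k<q/2$, we can now define the residue
\[
\rho_k(A)=q^{k+1}\kappa_{q+k}(A)\bmod q .
\]
For $k\ge1$, multiply the coefficient of $\lambda^{q+k}$ in Eq.~(\ref{eq:hier}) by $q^k$. A term survives modulo $q$ only if it has a factor with $\mu_j=k$. That factor has order $q+k-1$ and size $q$, so it is the only factor.

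The surviving terms are thus $Z$ on edges inside $A$, and $-X-Y$ on boundary edges. If $A$ has $g(A)$ maximal runs of consecutive sites, these edges number $q-g(A)$ and $2g(A)$ respectively. Therefore
\begin{equation}
\rho_k=-M\rho_{k-1},\qquad
(M\rho)(A)=3g(A)\rho(A)+\sum_{A'\sim A}\rho(A'),
\label{eq:M}
\end{equation}
where $A'\sim A$ means that one element of $A$ has moved to an adjacent vacant site.

Regard $M$ as an integer matrix, and consider walks of $k$ steps from $I_q$. The displacements of the $q$ elements form a nondecreasing sequence whose absolute values sum to at most $k$. Only the first $k$ and last $k$ elements can therefore move. The walks and their weights are the same for all $q>2k$, apart from the length of the unmoved middle run.

By Eq.~(\ref{eq:span}), $\rho_0$ vanishes on sets of span greater than $q$. The reachable sets of span at most $q$ are $I_q$ and, for $1\le l\le k$, the two sets obtained by moving the first or the last $l$ elements one step outwards. Let $R_k$ be the entry of $M^k$ from $I_q$ to itself, and $R_{k,l}$ the entry to either of those two sets. These integers do not depend on $q$. Also $R_{k,k}=1$, since the $k$ elements must move in order, outermost first. Lemma~\ref{lem:seed} and reflection symmetry give
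\begin{equation}
\rho_k(I_q)=(-1)^k\,2u_q\,(Q_k+y_qR_k),\qquad
Q_k=\sum_{l=1}^kR_{k,l}v_l,
\label{eq:Q}
\end{equation}
where $y_q=\rho_0(I_q)/(2u_q)$. We shall not need the value of $y_q$.

Next we pass from size $q$ to a size $m<q$. The coefficient $\kappa_{2q-m+k}(I_m)$ has weight $2q-1+k$ and $\mu=k+1$. One of its terms can have pole order $k+1$ only if a factor has that same weight. By Eq.~(\ref{eq:book}), this leaves the terms $Z$ on the two boundary edges. Each equals $\kappa_{2q-m-1+k}(I_{m+1})$. Iterating,
\begin{equation}
q^{k+1}\kappa_{2q-m+k}(I_m)\equiv\rho_k(I_q)\prod_{j=m}^{q-1}\frac2j\pmod q.
\label{eq:down}
\end{equation}

Finally, ${\rm P}(\alpha_1\dots\alpha_m)$ equals $\pm\kappa(I_m)$ plus an integer combination of $1$ and products of cumulants of disjoint proper subsets of $I_m$. At order $n$, each such product has total weight at most $n+m-2$. For $n<2q-m$, Lemma~\ref{lem:pole} makes every contribution $q$-integral. This proves Theorem~\ref{thm:arith}(a).

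For $n=2q-m+k$, each of these products has at most one factor with a pole, and its pole order is at most $k$. Equations~(\ref{eq:Q}) and (\ref{eq:down}) thus yield
\begin{equation}
q^{k+1}f_{2q-m+k}\equiv(-1)^ka_q\,(Q_k+y_qR_k)\pmod q,\qquad 0\le k<q/2,
\label{eq:res}
\end{equation}
with $a_q\not\equiv0$ independent of $k$.

\subsection{Absence of a recurrence for the residues}

The sequences $Q_k$ and $R_k$ are free of $q$, so we may study them at a different prime.

\begin{lemma}\label{lem:norec}
For no algebraic number $y$ does $Q_k+yR_k$ satisfy a nontrivial linear recurrence with constant algebraic coefficients for all large $k$.
\end{lemma}

\begin{proof}
Extend the $2$-adic absolute value $|\cdot|_2$ to the algebraic numbers. By Eq.~(\ref{eq:v}), the numbers $\tilde v_l=4^lv_l$ are
\[
\tilde v_l=\frac{l(4l+1)}{l-1}\binom{2a}a^2\quad(l=2a),\qquad
\tilde v_l=-\frac{2l(4l-1)}{a+1}\binom{2a}a^2\quad(l=2a+1).
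\]
Since $a+1$ divides $\binom{2a}a$, each $\tilde v_l$ is $\binom{2a}a$ times a $2$-adic integer. By Kummer's theorem, the exponent of $2$ in $\binom{2a}a$ is the number of ones in the binary expansion of $a$.

Put $k_j=2^{j+1}+1$ and let $j\to\infty$. At $l=k_j$ we have $a=2^j$, so $|\tilde v_{k_j}|_2=1/8$. In contrast, $|\tilde v_{k_j-i}|_2\to0$ for every fixed $i\ge1$. For $i=1$ this follows from the factor $l=2^{j+1}$. For $i\ge2$ it follows because the number of binary ones in $a=2^j-\lfloor i/2\rfloor$ tends to infinity.

Now consider
\[
e_k=4^k(Q_k+yR_k)=\tilde v_k+\sum_{i=1}^{k-1}4^iR_{k,k-i}\tilde v_{k-i}+4^kyR_k .
\]
The $i$th summand has absolute value at most $4^{-i}|\tilde v_{k-i}|_2\le4^{-i}$. Hence $|e_{k_j}|_2\to1/8$, while $|e_{k_j-i}|_2\to0$ for every fixed $i\ge1$. A recurrence would express $e_k$ as a fixed linear combination of finitely many predecessors, which is impossible.
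\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}(b)]
Form the matrix with entries $Q_{k-i}+yR_{k-i}$, where $k\ge J$, $0\le i\le J$, and $y$ is an indeterminate. By Lemma~\ref{lem:norec}, its minors of size $J+1$ have no common algebraic root. So finitely many of them, using rows $k\le k^*$ say, have a $\mathbb Q[y]$-linear combination equal to $1$. Reduce this identity modulo a large prime $q$. It shows that rows $J\le k\le k^*$ have rank $J+1$ for every $y\in\mathbb F_q$, and in particular for $y_q$.

Take also $q>2k^*$, and suppose $U=\sum U_i\lambda^i$ contradicts (b). Let $d=\min_i(i+\operatorname{ord}_qU_i)$, so that $0\le d\le J$. The residues $\bar U_i=q^{i-d}U_i\bmod q$, $0\le i\le d$, are not all zero.

For $J\le k\le k^*$, the sum $\sum_iU_if_{2q-m+k-i}$ is $q$-integral by assumption. Multiply it by $q^{k+1-d}$ and reduce modulo $q$. The summands with $i>d$ vanish, because their pole order is at most $\max(0,k+1-i)<k+1-d$. Equation~(\ref{eq:res}) leaves
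\[
\sum_{i=0}^d(-1)^i\bar U_i\,(Q_{k-i}+y_qR_{k-i})\equiv0\pmod q,\qquad J\le k\le k^*.
\]
This contradicts the rank just established.
\end{proof}

\section{Beyond pair approximation}
\label{sec:beyond}

We now prove Theorem~\ref{thm:main} by showing that either kind of formula would supply a polynomial $U$ forbidden by Theorem~\ref{thm:arith}.

We use one elementary fact twice. If $\chi$ is a nonzero integer polynomial of degree at most $d$, then for large primes $q$
\begin{equation}
\sum_{1\le n\le3q,\ \chi(n)\ne0}\operatorname{ord}_q\chi(n)\le3d^2 .
\label{eq:chi}
\end{equation}
Indeed, at most $3d$ of these values are divisible by $q$, and each has modulus below $q^{d+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:an}, an equation valid on one interval is valid on $[0,1)$. Change the variable to $\lambda$, put $\vartheta=\lambda\,d/d\lambda$, and clear denominators. We obtain a nonzero polynomial $\Psi(\lambda,Y_0,\dots,Y_d)$ with
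\[
\Psi[f]:=\Psi(\lambda,f,\vartheta f,\dots,\vartheta^df)=0 .
\]
Its coefficients solve a homogeneous linear system over $\mathbb Q$, so they can be taken to be integers. Choose such a $\Psi$ of least total degree in the $Y_i$, and let $\Psi_i=\partial\Psi/\partial Y_i$. By minimality, the series $\Psi_i[f]$ are not all zero. Let $\nu$ be the least order occurring in them, and set
\[
\chi(n)=\sum_{i=0}^dn^i\,[\lambda^\nu]\Psi_i[f].
\]
This polynomial is nonzero. After multiplying $\Psi$ by a constant, it has integer coefficients.

For a large prime $q$, write $f=f^<+f^>$, where $f^<$ contains the orders below $3q/2$. By Theorem~\ref{thm:arith}(a), $f^<$ is $q$-integral. Taylor's formula gives
\[
0=\Psi[f^<]+\sum_i\Psi_i[f^<]\,\vartheta^if^>\pmod{\lambda^{3q}},
\]
and $\Psi_i[f^<]$ agrees with $\Psi_i[f]$ through order $\nu$. For $3q/2\le n\le5q/2$, take the coefficient of $\lambda^{n+\nu}$. It expresses $\chi(n)f_n$ as a $q$-integral linear combination of $1$ and the $f_{n'}$ with $n'<n$. Here $\chi(n)\ne0$, since $q$ is large.

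By induction and Eq.~(\ref{eq:chi}), $q^{3d^2}f_n$ is $q$-integral for all $n\le5q/2$. The constant polynomial $U=q^{3d^2}$ contradicts Theorem~\ref{thm:arith}(b) with $J=3d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Consider one recurrence series, with Eq.~(\ref{eq:recser}) valid for $n\ge n_0$. Multiply a common denominator of $T_0,\dots,T_{n_0-1}$, nonzero at $0$, by $\prod_{n=n_0}^{3q}C_0(n,\lambda)$. This gives an integer polynomial whose product with the series has integer coefficients through order $3q$. By Eq.~(\ref{eq:chi}), the exponent of $q$ in its constant term stays bounded as $q\to\infty$.

Suppose $G_0f=G_1$, where $G_0\ne0$ and $G_1$ are polynomials in finitely many recurrence series. Expanding their coefficients in a basis over $\mathbb Q$ and keeping a component in which $G_0$ is nonzero, we may assume these coefficients are integers. A product of fixed powers of the polynomials just constructed gives $U^*$ such that $U^*G_0$ and $U^*G_1$ are integral through order $3q$. Again $\operatorname{ord}_qU^*(0)$ is bounded.

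Let $\nu$ be the order of $G_0$, and let $U$ be the truncation of $\lambda^{-\nu}U^*G_0$ at order $3q-\nu$. Then $\operatorname{ord}_qU(0)$ is bounded. Through order $3q-\nu\ge5q/2$, the series $Uf$ agrees with $\lambda^{-\nu}U^*G_1$ and is integral. This contradicts Theorem~\ref{thm:arith}(b).
\end{proof}

Theorem~\ref{thm:main} applies directly to cluster approximations. These replace Eq.~(\ref{eq:mom}) by finitely many equations that are rational in $p$ and in the retained probabilities. Along a branch of nondegenerate fixed points, the predicted cooperation level is analytic and algebraic in $p$. Its difference from $x(p)$ is therefore analytic and not identically zero. The prediction can be exact at only finitely many points of any compact subinterval of $(0,1)$ on which the branch exists.

For the pair approximation we can exhibit the error. The first two equations of the hierarchy (\ref{eq:hier}) are
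\begin{align*}
x&=2\lambda\,[(1-x)^2+\kappa(I_2)],\\
2\kappa(I_2)&=\tfrac12x(1-2x)+2\lambda\,\{\kappa(I_3)-(1-x)[\kappa(I_2)+\kappa(A_{1,1})]\}.
\end{align*}
Equations~(\ref{eq:K}) and (\ref{eq:H}) give $\kappa_2(I_3)=-2/3$ and $\kappa_2(A_{1,1})=-1/2$. It follows that
\[
x=2\lambda-7\lambda^2+\tfrac{55}2\lambda^3-\tfrac{1369}{12}\lambda^4+O(\lambda^5).
\]
Equation~(\ref{eq:pair}) has the same first three coefficients, and its fourth is $-457/4$. Hence $x-x_{\rm pair}=p^4/6+O(p^5)$.

\section{Discussion}

Cooperation in the active phase of the infinite ring varies analytically with $p$, and Eq.~(\ref{eq:hier}) generates its Taylor series to any order. The formula of Ref.~\cite{DNC} is exact through third order. Our results show that no algebraic refinement of it, and no formula from either class in Theorem~\ref{thm:main}, is exact to all orders. The same holds for the two-, three- and four-site probabilities that enter the transition rates of Ref.~\cite{DNC}.

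The obstruction has a concrete origin. Individual best responses destroy a correlation among $q$ players at rate $q$, which puts $q$ in a denominator. Collaboration reshapes the correlated group without changing its size, as in Eq.~(\ref{eq:M}), and each reshaping brings another division by $q$. An algebraic differential equation allows only boundedly many such divisions in this range of orders. A recurrence series allows more, but forces the residues to obey a linear recurrence, which Lemma~\ref{lem:norec} forbids.

The theorem concerns exactness, and does not limit the numerical accuracy of an approximation. It does not exclude simple values at particular $p$, or representations outside the two stated classes, such as general definite integrals depending on $p$. It is proved only for the ring with coalitions of two. On a branching network, the step leading to Eq.~(\ref{eq:down}) would involve all connected sets of size $q$ rather than intervals, and we leave that case open.

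\appendix

\section{Thermodynamic limit and analyticity}
\label{app:an}

We prove Proposition~\ref{prop:an}. The argument uses the standard graphical construction~\cite{Liggett}, a space-time coarse-graining in the spirit of Ref.~\cite{Ott}, and Kesten's method of summing over finite clusters~\cite{Kesten}.

Place Poisson marks at rate $1$ on sites and at rate $\lambda$ on edges, and let each mark attempt the corresponding move in Eq.~(\ref{eq:rates}). This defines a Feller process on a compact space, so a stationary law exists.

Put $\xi_i=\eta_i$ on even sites and $\xi_i=1-\eta_i$ on odd sites. An edge mark sorts its two values of $\xi$, placing the larger on the even site. A site mark sets $\xi_i$ to a constant. Both preserve the coordinatewise order. For two ordered copies driven by the same marks, edge marks conserve the number of disagreements, and site marks remove each disagreement at rate $1$.

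Take a large integer $T$ and put $L=T^2$. For $u\in\mathbb Z$ and $v\ge0$, define a \emph{cell} and its \emph{window} by
\[
[uL,(u+1)L)\times[-(v+1)T,-vT]\ \subset\ [(u-1)L,(u+2)L)\times[-(v+2)T,-vT].
\]
Call the cell \emph{good} if both of the following hold.
\begin{enumerate}
\item The copies started from $\xi\equiv0$ and $\xi\equiv1$ at the beginning of the window, and using only marks inside it, agree after time $T$.
\item No time-ordered path of edge marks in the window leads from one of its two end sites to a site of the cell.
\end{enumerate}
By the second condition, any trajectory obeying the marks agrees on the cell with a copy that uses only the marks in the window. By monotonicity and the first condition, that copy has forgotten its initial state. The trajectory on a good cell is thus a fixed function of the marks in its window.

A cell is bad with probability at most
\[
\beta=3Le^{-T}+\frac{2(2\lambda T)^L}{L!},
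\]
which tends to $0$ as $T\to\infty$, uniformly for bounded $\lambda$. Shift the grid so that $A$ lies in one cell. Any two stationary values of $\langle\eta_A\rangle$, on $\mathbb Z$ or on rings with $N\ge3L$, then differ by at most $\beta$. This proves uniqueness and convergence.

For analyticity, fix $\lambda_0\ge0$. Choose $T$ so that a translate of $A$ lies in $[0,L)$ and $16\beta^{1/6}\le1/4$ for $\lambda\le\lambda_0+1$. Run the stationary process up to time $0$. Let $\mathcal C$ consist of the cell $(0,0)$ and the bad cells joined to it by nearest-neighbour paths of bad cells.

Cells whose indices agree modulo $(3,2)$ have independent windows. A given set of $n$ cells is therefore entirely bad with probability at most $\beta^{n/6}$. There are at most $16^n$ connected sets of $n$ cells containing $(0,0)$. Hence $\mathcal C$ is almost surely finite.

The cells adjacent to $\mathcal C$ are good. Their trajectories and the marks determine the trajectory on $\mathcal C$, row by row forwards in time. For finite $\Gamma$, the event
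\[
\mathcal E_\Gamma=\{\mathcal C=\Gamma,\ \eta_A=1\text{ at time }0\}
\]
is thus determined by the marks in the windows of $\Gamma$ and its neighbours. The edge time-lines in this region have total length $\Omega\le30LT|\Gamma|$. Conditioning on the number of edge marks gives
\[
\Pr\nolimits_\lambda(\mathcal E_\Gamma)=e^{-\lambda\Omega}\sum_{k\ge0}\pi_k\frac{(\lambda\Omega)^k}{k!},
\]
with $\pi_k\in[0,1]$ independent of $\lambda$. This is an entire function. For complex $\lambda$ with $|\lambda-\lambda_0|\le\delta\le1$, its modulus is at most $e^{2\delta\Omega}\Pr_{\lambda_0+\delta}(\mathcal E_\Gamma)$.

Choose $\delta$ with $e^{60\delta LT}\le2$. The sets with $|\Gamma|=n$ then contribute $O(2^{-n})$ in total. So $\langle\eta_A\rangle=\sum_\Gamma\Pr_\lambda(\mathcal E_\Gamma)$ extends analytically to this disc. \qed

\section{Residues of blocks with one hole}
\label{app:hole}

We prove Eq.~(\ref{eq:v}). Write $V-tW=\sum\phi_nt^n$ and $V/t=\sum\psi_nt^n$. Equation~(\ref{eq:WV}) and the identity $\iota_{n-1}=2\lceil n/2\rceil\iota_n$ give, for $n\ge1$,
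\[
\phi_n=-\frac{4n+(-1)^n}{3}\,\iota_{n-1},\qquad
\psi_n=\frac{\iota_{n-1}}3\times
\begin{cases}2,&n\text{ even},\\ \dfrac{2n+1}{n+1},&n\text{ odd}.\end{cases}
\]
The coefficients of $S$ are $S_{l,r}=\phi_l\psi_r+\psi_l\phi_r$, and they are $q$-integral for $l+r\le q$. By Eq.~(\ref{eq:S}), $H$ is $q$-integral in total degrees below $q$. The same equation in degree $l+r=q$ then gives
\[
q\,\kappa_q(A_{l,r})\equiv S_{l,r}\pmod q.
\]

Let $1\le l<q/2$ and $r=q-l\equiv-l$. The indices have opposite parity, and
\[
\frac{-9S_{l,r}}{\iota_{l-1}\iota_{r-1}}=
\begin{cases}
\dfrac{(4l+1)(2r+1)}{r+1}+2(4r-1)\equiv\dfrac{4l+1}{l-1},&l\text{ even},\\[3mm]
2(4l-1)+\dfrac{(2l+1)(4r+1)}{l+1}\equiv\dfrac{4l-1}{l+1},&l\text{ odd}.
\end{cases}
\]
With $h=(q-1)/2$ and $a=\lfloor l/2\rfloor$,
\[
\iota_{l-1}\iota_{r-1}=\frac1{2^{q-2}(h!)^2}\binom ha^2\times
\begin{cases}a,&l\text{ even},\\ h-a,&l\text{ odd}.\end{cases}
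\]
Modulo $q$, we have $2^{q-1}\equiv1$, $2h\equiv-1$ and $\binom ha\equiv(-4)^{-a}\binom{2a}a$. Hence
\[
\iota_{l-1}\iota_{r-1}\equiv\frac{(-1)^l\,l}{(h!)^2\,16^a}\binom{2a}a^2 .
\]
This proves Eq.~(\ref{eq:v}) with $u_q=-1/[9(h!)^2]$. \qed

As a check, direct iteration of Eqs.~(\ref{eq:K}) and (\ref{eq:H}) gives $5\kappa_5(A_{1,4})=731/144$ and $5\kappa_5(A_{2,3})=727/144$. These are $4$ and $3$ modulo $5$, in agreement with $u_5\equiv-1$, $v_1=-3/2$ and $v_2=9/2$.

\end{document}
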